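# Limit laws for Multimarginal Optimal Transport via contact sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of Kravtsova's theorem on the asymptotic distribution of the empirical Multimarginal Optimal Transport ($MOT$) value for $k\ge2$ finitely supported measures. The proof rests on complementary slackness: a dual feasible vector is optimal exactly when its contact set carries a multicoupling. Since there are only finitely many contact sets, the first-order expansion of $MOT$ is exact near the true measures, and the limit law follows by continuous mapping. Under the regularity condition of the theorem, a union bound gives a formula for the dual solution, and hence a Gaussian limit. The argument uses no directional differentiability, no bases or vertices of linear programs, and no results on transportation polytopes.

## 1. Introduction

In the $k$-sample problem one observes independent samples from probability measures $\mu_1,\dots,\mu_k$ and tests

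$$H_0:\ \mu_1=\dots=\mu_k\qquad\text{against}\qquad H_a:\ \text{the }\mu_i\text{ are not all equal}.$$

For finitely supported measures, Kravtsova [8] bases a test on the $MOT$ value of the empirical measures. The main result of that work, Theorem 2.2, identifies the limit law of this statistic under both hypotheses. It also bounds the null limit from above, bounds the alternative limit from below, and gives a condition under which the latter is Gaussian. This paper reproves all of these statements from linear programming duality and the central limit theorem.

**Organization of the paper:** The Introduction goes on to recall the $MOT$ problem (Sec. 1.1), review the known proofs (Sec. 1.2) and describe what is simplified (Sec. 1.3). Section 2 fixes notation (Sec. 2.1) and contains the theorem with its complete proof (Sec. 2.2). Section 3 discusses the scope of the argument. Appendix A proves a supplementary criterion for normality, and Appendix B gives examples on the role of the supports. The proof of the theorem uses neither appendix.

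### 1.1. Multimarginal Optimal Transport as a k-sample statistic

Let $\mathcal X=\{x_1,\dots,x_N\}\subset\mathbb R^d$. Assign to a tuple $y=(y_1,\dots,y_k)\in\mathcal X^k$ the cost

$$c(y)=\frac1k\sum_{i=1}^k\|y_i-\bar y\|^2,\qquad \bar y=\frac1k\sum_{i=1}^k y_i .$$

A *multicoupling* of $\mu=(\mu_1,\dots,\mu_k)$ is a probability measure on $\mathcal X^k$ with these marginals, and $MOT(\mu)$ is the least expected cost of a multicoupling. The cost is zero on constant tuples and positive on all others, so $MOT(\mu)=0$ exactly under $H_0$. The same value is the minimum in the Wasserstein barycenter problem [1].

### 1.2. Existing proofs of weak limits for Optimal Transport

For $k=2$ the limit law is due to Sommerfeld and Munk [13]. They establish directional Hadamard differentiability of the optimal value and apply the corresponding delta method [11]. This method also covers countable spaces [15], some continuous ones [6] and factorial designs [5]; see [3] for a survey.

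The proof in [8] follows the same route. It combines a derivative formula from parametric programming [4], a local Lipschitz estimate, the passage from Gâteaux to Hadamard derivatives [12] and the delta method. Non-normality under $H_0$ is inferred from degeneracy of the primal solution. Normality under the regularity condition is obtained from a non-degeneracy lemma for multi-index transportation polytopes [18, Ch. 8], together with the theorem that a non-degenerate optimal vertex forces dual uniqueness.

The closest work to ours, and the most elementary route to the general limit law that we know, is that of Klatt, Munk and Zemel [7, Prop. 3.5]. They already avoid the delta method. For a linear program of full row rank, they enumerate the dual feasible bases and use the existence of a basis that is also primal feasible. They discard the bases that are infeasible at the truth, and then pass from the remaining basic solutions to the whole dual optimal set. Applying this to $MOT$ requires removing redundant constraints first, and the statements specific to $H_0$ and $H_a$ still have to be proved separately.

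That the value of a linear program is piecewise linear in the right-hand side is classical [17]. So is the device of discarding, near a given point, the finitely many closed pieces that miss it; see Robinson [9]. We claim no novelty for either.

### 1.3. Summary of contributions and outline

*The limit law:* We work with subsets of $\mathcal X^k$ in place of bases or dual vertices. A few lines then show that every dual solution for measures near $\mu$ is a dual solution for $\mu$ itself. The argument treats the whole dual optimal set at once. It needs no rank reduction, no normalization or bound for the dual variables, and no structure theory of polyhedra.

*The Gaussian case:* We replace the two non-degeneracy theorems by one union bound, which also yields an explicit recursion for the dual solution. Propagating equalities along the support of an optimal plan is the usual way to prove dual uniqueness for $k=2$ (see [14]). The union bound supplies the tuples needed to do this for every $k$.

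*The null case:* Two explicit dual vectors show that the limit is nonnegative and unbounded, hence not Gaussian.

The upper and lower stochastic bounds are constructions of [8]. We include their short verifications so that the proof is complete.

## 2. Limit laws for $MOT$ on finite spaces

### 2.1. Notation and preliminary definitions

Let $\mathcal P\subset\mathbb R^{kN}$ be the set of $k$-tuples of probability vectors on $\mathcal X$. Let $A$ be the linear map that sends $\pi\in\mathbb R^{\mathcal X^k}$ to its $k$ marginals. Its transpose acts on $u=(u_1,\dots,u_k)\in\mathbb R^{kN}$ by $(A'u)(y)=\sum_i u_i(y_i)$. For $\nu\in\mathcal P$,

$$MOT(\nu)=\min_{\pi\ge0,\ A\pi=\nu}\langle c,\pi\rangle=\max_{A'u\le c}\langle u,\nu\rangle. \tag{1}$$

The minimum is taken over a nonempty compact set. The second equality, including attainment of the maximum, is strong duality [2, Thm. 4.4]: if a linear program has an optimal solution, then so does its dual, with the same value.

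Beyond (1), we use only two kinds of textbook facts:

- the multivariate central limit theorem, Slutsky's lemma and the continuous mapping theorem [16, Ch. 2];
- continuity of a finite convex function on a finite-dimensional vector space [10, Cor. 10.1.1].

**Example 1 (Three measures on two points).** Take $\mathcal X=\{5,10\}$ and $k=3$, as in [8], and put $p_i=\nu_i(5)$. Every nonconstant tuple costs $50/9$. The constant tuples can carry mass at most $\min_i p_i+\min_i(1-p_i)$, and the monotone multicoupling attains this. Hence

$$MOT(\nu)=\tfrac{50}{9}\big(\max_i p_i-\min_i p_i\big).$$

Near any given point, this function equals its first-order directional expansion with no remainder. Step 1 of the proof below shows that the same is always true.

Write $\Phi^*(\nu)$ for the set of maximizers in (1), and $\Phi^*=\Phi^*(\mu)$ for the true measures $\mu\in\mathcal P$. A *shift* of $u$ adds a constant to each $u_i$, with the $k$ constants summing to zero. Shifts preserve $\Phi^*$, so uniqueness of dual solutions is understood up to shifts, as in [8].

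The *contact set* of a dual feasible vector $u$ is

$$\Gamma(u)=\Big\{y\in\mathcal X^k:\ \sum_i u_i(y_i)=c(y)\Big\}.$$

**Observation 2.1 (Complementary slackness).** *Let $A'u\le c$ and $\nu\in\mathcal P$. Then $u\in\Phi^*(\nu)$ if and only if some multicoupling of $\nu$ is concentrated on $\Gamma(u)$.*

*Proof.* For a multicoupling $\pi$ of $\nu$, the gap $\langle c,\pi\rangle-\langle u,\nu\rangle=\langle c-A'u,\pi\rangle$ is a sum of nonnegative terms. It vanishes exactly when $\pi$ is concentrated on $\Gamma(u)$. By (1), it vanishes for some $\pi$ exactly when $u$ is optimal. ∎

The data are $k$ independent i.i.d. samples of sizes $n_1,\dots,n_k$ from $\mu_1,\dots,\mu_k$, with empirical measures $\hat\mu_n=(\hat\mu_1,\dots,\hat\mu_k)$. Let $G_i\sim\mathcal N(0,\Sigma_i)$ be independent, where $\Sigma_i=\operatorname{diag}(\mu_i)-\mu_i\mu_i'$. Define the linear space

$$V=\Big\{h\in\mathbb R^{kN}:\ \text{for each } i,\ \ \sum_x h_i(x)=0\ \text{ and }\ h_i=0\text{ outside }\operatorname{supp}\mu_i\Big\}.$$

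Almost surely $\hat\mu_n-\mu\in V$. Also $(G_1,\dots,G_k)\in V$ almost surely, because each linear form defining $V$ has variance zero. After a change on a null set, we assume that both inclusions hold everywhere.

### 2.2. Asymptotic distributions under the null and the alternative

The sufficient condition for normality in [8] is the regularity condition of [18].

**Condition (A1).** Let $z_j$ be a point of largest $\mu_j$-mass. Then

$$\mu_i(x)>\sum_{j>i}\big(1-\mu_j(z_j)\big)\qquad\text{for all }x\in\mathcal X\text{ and }i=1,\dots,k-1. \tag{2}$$

This is a rearrangement of the inequality $\min_x\mu_i(x)+\sum_{j>i}\max_x\mu_j(x)>k-i$ stated in [8]. That paper also requires $\mu_j(z_j)$ to increase with $j$, which we do not need.

**Remark 2.2 (Supports).** If "supported on $\mathcal X$" means that $N\ge2$ and every point has positive mass, as in [13], then the theorem below contains every assertion of Theorem 2.2 of [8]. We also allow zero masses, except in two assertions that would then be false (Appendix B). In part (b), taking $\mathcal X=\operatorname{supp}\mu_1$ loses nothing, since no observation falls outside this set.

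**Theorem 2.3 (Limit law of the empirical $MOT$ value; Kravtsova [8]).** *Let $n_1,\dots,n_k\to\infty$ with $n_i/(n_1+\dots+n_k)\to\lambda_i\in(0,1)$. Put*

$$\rho_n=\frac{\sqrt{n_1\cdots n_k}}{(n_1+\dots+n_k)^{(k-1)/2}},\qquad a_i=\prod_{j\ne i}\lambda_j .$$

**(a)** *For every $\mu\in\mathcal P$,*

$$\rho_n\big(MOT(\hat\mu_n)-MOT(\mu)\big)\ \xrightarrow{\text{in law}}\ X:=\max_{u\in\Phi^*}\sum_{i=1}^k\sqrt{a_i}\,\langle u_i,G_i\rangle .$$

**(b)** *Assume $H_0$, with $\operatorname{supp}\mu_1=\mathcal X$ and $N\ge2$. Then $\rho_nMOT(\hat\mu_n)$ converges in law to*

$$X_0=\max\Big\{\sum_{i=1}^k\sqrt{a_i}\,\langle u_i,G_i\rangle:\ \sum_{i=1}^ku_i=0,\ A'u\le c\Big\}, \tag{3}$$

*which is not Gaussian. Moreover, everywhere,*

$$X_0\le UB_0:=\max_{u_2,\dots,u_k}\ \sum_{i=2}^k\big\langle u_i,\sqrt{a_i}\,G_i-\sqrt{a_1}\,G_1\big\rangle ,$$

*where the maximum is subject only to the following $(k-1)N(N-1)$ constraints of (3):*

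$$u_i(x)-u_i(x')\le\frac{k-1}{k^2}\|x-x'\|^2,\qquad i\ge2,\ x\ne x'. \tag{4}$$

*For $k=2$ the bound is an equality.*

**(c)** *Assume $H_a$, and write $X_a$ for the limit in (a). For each $u^*\in\Phi^*$ there is a random variable $NLB_{u^*}$, with $NLB_{u^*}\le X_a$ everywhere, such that*

$$NLB_{u^*}\sim\mathcal N\Big(0,\ \sum_{i=1}^k a_i\,{u_i^*}'\Sigma_iu_i^*\Big).$$

*Under (A1), $X_a=NLB_{u^*}$, and up to a shift the values $u_i^*(x)$, $x\in\operatorname{supp}\mu_i$, are uniquely determined. In particular, $\Phi^*$ is then a singleton up to shifts if the measures have full support.*

Throughout the proof, put

$$Z=(\sqrt{a_1}\,G_1,\dots,\sqrt{a_k}\,G_k)\in V,\qquad L(h)=\sup_{u\in\Phi^*}\langle u,h\rangle ,$$

so that $X=L(Z)$.

*Proof of (a).*

**Step 1 (Exact expansion).** For $S\subseteq\mathcal X^k$, let $M_S$ be the set of $\nu\in\mathcal P$ that have a multicoupling concentrated on $S$. It is empty or a linear image of a simplex, hence closed. There are finitely many sets $S$, so we can choose $\delta>0$ such that the open $\delta$-ball around $\mu$ meets only those $M_S$ that contain $\mu$.

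Let $\nu\in\mathcal P$ with $\|\nu-\mu\|<\delta$. By Observation 2.1,

$$u\in\Phi^*(\nu)\ \Longrightarrow\ \nu\in M_{\Gamma(u)}\ \Longrightarrow\ \mu\in M_{\Gamma(u)}\ \Longrightarrow\ u\in\Phi^* .$$

The maximum in (1) is therefore attained in $\Phi^*$. On this set $\langle u,\mu\rangle=MOT(\mu)$, so

$$MOT(\nu)-MOT(\mu)=\max_{u\in\Phi^*}\langle u,\nu-\mu\rangle=L(\nu-\mu). \tag{5}$$

**Step 2 (Passage to the limit).** For $h\in V$ and small $t>0$, identity (5) applies to $\nu=\mu+th$. Thus the supremum $L(h)=L(th)/t$ is finite and attained. As a supremum of linear functions, $L$ is convex, and so it is continuous on $V$.

Since $\rho_n^2/n_i\to a_i$, the central limit theorem gives $Z_n:=\rho_n(\hat\mu_n-\mu)\to Z$ in law in $V$. Hence $L(Z_n)\to L(Z)$ in law. By (5),

$$\rho_n\big(MOT(\hat\mu_n)-MOT(\mu)\big)=L(Z_n)$$

on the event $\|\hat\mu_n-\mu\|<\delta$, whose probability tends to one. ∎

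*Proof of (b).*

**The limit.** Here $MOT(\mu)=0$. For feasible $u$, the constraints at constant tuples say that $\sum_iu_i\le0$ pointwise, while $\langle u,\mu\rangle=\langle\sum_iu_i,\mu_1\rangle$. Since $\mu_1>0$, such a $u$ is optimal exactly when $\sum_iu_i=0$. Part (a) now gives (3).

**Non-normality.** Let $\kappa>0$ be the least cost of a nonconstant tuple, and fix $x\in\mathcal X$. The vectors $u=\pm\kappa(\mathbf 1_x,-\mathbf 1_x,0,\dots,0)$ are feasible in (3), since $A'u$ is zero on constant tuples and at most $\kappa$ on the others. Thus

$$X_0\ge\kappa\,|Z_1(x)-Z_2(x)| .$$

The difference on the right is Gaussian with variance $(a_1+a_2)\mu_1(x)(1-\mu_1(x))>0$. So $X_0$ is nonnegative and not almost surely bounded, and no Gaussian variable has both properties.

**The upper bound.** Consider the tuple with $x$ in position $i$ and $x'$ in all other positions. Its cost is the variance of a two-point law with weights $1/k$ and $1-1/k$, namely $\frac{k-1}{k^2}\|x-x'\|^2$. When $\sum_ju_j=0$, the value of $A'u$ at this tuple is $u_i(x)-u_i(x')$. So (4) is among the constraints of (3).

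Substituting $u_1=-\sum_{i\ge2}u_i$ turns the objective of (3) into that of $UB_0$, and dropping constraints can only increase the maximum. The maximum defining $UB_0$ exists: adding constants to the $u_i$ changes neither the objective nor (4), and imposing $u_i(x_1)=0$ leaves a compact feasible set. For $k=2$, (4) covers every nonconstant tuple, so nothing has been dropped. ∎

*Proof of (c).*

**The lower bound.** Set $NLB_{u^*}=\langle u^*,Z\rangle$. It is at most $L(Z)$, and it has the stated law because the $G_i$ are independent.

**Uniqueness under (A1).** Take any $u\in\Phi^*$, and shift it so that $u_j(z_j)=0$ for $j\ge2$. By Observation 2.1, there is a random tuple $Y\in\Gamma(u)$ with $Y_i\sim\mu_i$ for all $i$. For $1\le i\le k$ and $x\in\operatorname{supp}\mu_i$, the union bound gives

$$\mathbb P\big(Y_i=x,\ Y_j=z_j\text{ for all }j>i\big)\ \ge\ \mu_i(x)-\sum_{j>i}\big(1-\mu_j(z_j)\big)\ >\ 0 .$$

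Positivity follows from (2) if $i<k$, and from $\mu_k(x)>0$ if $i=k$.

Hence the dual constraint, which holds at every tuple of the form $(y_1,\dots,y_{i-1},x,z_{i+1},\dots,z_k)$, is an equality at one or more of them. In other words,

$$u_i(x)=\min_{y_1,\dots,y_{i-1}\in\mathcal X}\Big[c(y_1,\dots,y_{i-1},x,z_{i+1},\dots,z_k)-\sum_{j<i}u_j(y_j)\Big]. \tag{6}$$

For $i=1$ this reads $u_1(x)=c(x,z_2,\dots,z_k)$.

By (2), the measures $\mu_1,\dots,\mu_{k-1}$ have full support. So (6) determines $u_1,\dots,u_{k-1}$ in turn, and then $u_k$ on $\operatorname{supp}\mu_k$. Since $Z\in V$, the number $\langle u,Z\rangle$ is unaffected by shifts and by values outside the supports. It is therefore the same for all $u\in\Phi^*$, and $X_a=NLB_{u^*}$. ∎

This completes the proof of Theorem 2.3.

The lower bounds in (c) also decide exactly when the limit is Gaussian. The "if" direction below is standard (see [6, Sec. 3] for $k=2$). The "only if" direction underlies the discussion of $H_0$ in [8]. A proof is given in Appendix A.

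**Proposition 2.4 (Criterion for a Gaussian limit).** *For any $\mu\in\mathcal P$, the limit $X$ is Gaussian, with variance zero allowed, if and only if $u_i-v_i$ is constant on $\operatorname{supp}\mu_i$ for all $u,v\in\Phi^*$ and all $i$.*

## 3. Discussion and Conclusions

### 3.1. Summary of results

The general limit law comes from identity (5), which holds because a finite space has finitely many contact sets. Its form under $H_0$ comes from the constraints at constant tuples. Its normality under (A1) comes from the recursion (6), which also gives the limiting variance without solving a linear program. The proofs of (a) and (c) never use the form of $c$, so they apply to every real cost on $\mathcal X^k$.

### 3.2. Limitations and future directions

*Uniformity in the measures:* The radius $\delta$ depends on $\mu$. In Example 1, the neighborhood on which (5) holds shrinks as the two largest $p_i$ approach each other without being equal. Like the original theorem, the result is pointwise in $\mu$.

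*Infinite supports:* Step 1 uses finiteness of $\mathcal X$ in an essential way. It does not replace the differentiability arguments of [6, 15] on countable or continuous spaces.

## Appendix A: Proof of Proposition 2.4

Define the quadratic form

$$q(u)=\operatorname{Var}\langle u,Z\rangle=\sum_ia_i\operatorname{Var}_{\mu_i}(u_i).$$

If the stated condition holds, then $\langle u,Z\rangle$ is the same for all $u\in\Phi^*$, so $X$ is Gaussian.

Conversely, let $X\sim\mathcal N(m,s^2)$ and $u\in\Phi^*$. Since $\langle u,Z\rangle\le X$, comparing quantiles gives $t\sqrt{q(u)}\le m+ts$ for every real $t$. Letting $t\to\pm\infty$ shows that $q(u)=s^2$. The set $\Phi^*$ is convex, so for $u,v\in\Phi^*$ the parallelogram law gives

$$q\Big(\frac{u-v}2\Big)=\frac{q(u)+q(v)}2-q\Big(\frac{u+v}2\Big)=0 .$$

Thus each $u_i-v_i$ is constant on $\operatorname{supp}\mu_i$. ∎

## Appendix B: Additional details on the supports

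*Formula (3) requires full support.* Let $k=2$, $\mathcal X=\{0,1,2\}$ and $\mu_1=\mu_2=(\frac12,0,\frac12)$, so that $c(x,x')=(x-x')^2/4$. Then $MOT(\hat\mu_n)=|\hat\mu_1(0)-\hat\mu_2(0)|$, and the limit is $|W|$, where $W=Z_1(0)-Z_2(0)$.

If (3) is posed on all of $\mathcal X$, its objective is $(u_1(0)-u_1(2))W$. The constraints through the massless point $1$ force $|u_1(0)-u_1(2)|\le\frac12$. The value of (3) is then at most $|W|/2$, which is not the limit.

*Non-normality requires two support points.* If all $\mu_i$ equal the same point mass, the statistic is identically zero.

*Uniqueness outside the supports fails.* Let $k=2$ and $N\ge2$, let $\mu_1$ have full support, and let $\mu_2$ be the point mass at $z$. Then (A1) holds. Lowering $u_2(x)$ at any $x\ne z$ preserves optimality and is not a shift.
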